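# BIN PACKING: PERFECT PACKINGS AND THE EXACT OPTIMUM FOR NON-INCREASING DISTRIBUTIONS WITH WEIGHTS BOUNDED AWAY FROM THE CAPACITY

Claude

*Autonomous unpublished manuscript*

## 1.

In one-dimensional bin packing, a list $S$ of objects with integer weights $a_1,\dots,a_n$ has to be distributed among as few bins of capacity $B$ as possible. We write $F^*(S)$ for the least number of bins and $\Sigma(S)$ for the total weight. The *waste* of a packing is the free space in all its bins except a least loaded one. A packing with zero waste is *perfect*. It uses $\lceil\Sigma(S)/B\rceil$ bins and so certifies its own optimality.

For arbitrary lists one can come within $O(\log n)$ bins of the optimum in polynomial time [1], and according to the preprint [2] no additive constant is attainable unless P = NP. For independent random weights, the distributions with sublinear waste are characterized in [3]. The expected waste is $O(\sqrt n)$ bins for every non-increasing density (see [4]), and $O(1)$ bins for uniform densities on $[0,u]$ with $u<1$ (see [5], [6]). For fixed $B$ its order is determined by the theorem of Courcoubetis and Weber [7], which the perfect packing theorem of [6] makes explicit for discrete uniform distributions.

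Gimadi and Zalyubovskii [8] let $B$ grow with $n$. By assembling objects into exactly full bins, they obtained an asymptotically exact algorithm for non-increasing distributions when $B=o(n/\ln n)$ is a power of two and the mean weight is of order $B$. Their work leads to two questions: how large may $B$ be before bins can no longer be filled exactly, and what is the optimum after that? The analogue of the first question for two bins was answered by Borgs, Chayes and Pittel [9]. For a fixed number of bins there are partial results [10].

In the present article we answer both questions for non-increasing distributions, under the following assumptions. We suppose that $B\to\infty$, that the law of $a_i/B$ converges to a density $f$ with mean $\alpha$, and that no weight exceeds $(1-\sigma)B$ for some fixed $\sigma>0$.

* If $1/\alpha$ is not an integer and $k=\lfloor1/\alpha\rfloor$, then the threshold for perfect packings is $B\asymp n^{k-1}$. Below it, a perfect packing is found in polynomial time with high probability. Above it, the least waste has exact order $Bn^{2-k}$. For $k=2$ the threshold is sharp, and we determine its constant.
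* If $B/n$ has a limit in $[0,\infty]$, then with high probability
$$F^*(S)=\lceil\Sigma(S)/B+w\rceil$$
for an explicit constant $w$. For each $\delta>0$, a polynomial algorithm finds an optimal packing with probability at least $1-\delta$ for large $n$. When $B/n\to\infty$, the constant $w$ is positive exactly if $\alpha>1/3$.

The threshold follows from a criterion that needs no monotonicity, but does need small weights to have positive density. We do not locate the threshold when $1/\alpha$ is an integer. The degrees of the polynomials depend on $f$ and $\sigma$, and in the second result also on $\delta$ and $\lim B/n$.

Section 2 fixes the model, and Section 3 introduces the classes of densities that govern the threshold. Sections 4 and 5 describe the two parts of the algorithm. In Section 6 we establish the threshold and apply it to partitions into linearly many equal sums. In Section 7 we find the constant $w$.

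## 2.

Let $W(S)$ be the least waste of a packing of $S$. A packing with waste $W$ has exactly $\lceil(\Sigma(S)+W)/B\rceil$ bins. Hence
$$F^*(S)=\lceil(\Sigma(S)+W(S))/B\rceil. \tag{1}$$

Put $[L]=\{1,\dots,L\}$. For each $n$ we are given a capacity $B=B(n)\to\infty$, and the weights are independent with $Pr\{a_i=r\}=p_r$, $r\in[B]$. The *step density* of a vector $(q_r)$ is the function $x\mapsto Bq_{\lceil Bx\rceil}$. **Throughout the article** we assume that the step density of $p$ converges in $L^1$ to $f$, and that for a fixed $\sigma\in(0,1/2]$
$$p_r=0\quad(r>(1-\sigma)B),\qquad p_r\ge\sigma/B\quad(r\le\sigma B). \tag{2}$$
We put $\alpha=\int xf(x)\,dx$. If $p$ is non-increasing, then $\alpha<1/2$, and the second condition in (2) holds automatically once $\sigma$ is decreased.

An event holds *with high probability* (w.h.p.) if its probability tends to 1. It holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Algorithms are randomized and, as in [8], are given the distribution $p$. In the language of the $(\varepsilon_n,\delta_n)$-estimations of [8], our aim is $\varepsilon_n=0$.

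We use the bounded differences inequality [11]. If a function of $N$ independent variables changes by at most 1 when one variable is changed, then it deviates from its mean by $z$ or more with probability at most $2e^{-2z^2/N}$. A *Poisson list* is one in which the numbers of objects of the different weights are independent Poisson variables. Their means are called *intensities*.

Two simple facts will be needed. First, for each integer $h\ne0$ the modulus of $E\,e^{2\pi iha_1/B}$ has a limit smaller than 1. Therefore
$$\Sigma(S)/B \bmod 1\ \text{ converges in law to the uniform distribution.} \tag{3}$$

Second, *coarsening with step* $\Delta=o(B)$ replaces each weight $a$ by $\lceil a/\Delta\rceil$ and $B$ by $\lfloor B/\Delta\rfloor$. It preserves the limit $f$, and it preserves (2) with $\sigma/2$ in place of $\sigma$. A packing of the coarsened list is feasible for the original one. A full coarsened bin with $j$ objects has true free space at most $(j+1)\Delta$. So a perfect packing of the coarsened list has true waste at most $2n\Delta$.

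## 3.

Let $k\ge2$. Consider the measures $\delta_{x_1}+\dots+\delta_{x_j}$ with $j\ge k$, $x_i>0$ and $x_1+\dots+x_j=1$. A non-negative integrable function $g$ on $[0,1]$ is called *$k$-packable* if $g(x)\,dx$ lies in the weakly closed convex cone generated by these measures. Integrable mixtures of $k$-packable functions are $k$-packable, and every $k$-packable function satisfies
$$\int_0^1(1-kx)g(x)\,dx\ge0. \tag{4}$$
We call $g$ *strictly $k$-packable* if $g-\eta_0\mathbf 1_{[0,s]}$ is $k$-packable for some $\eta_0>0$ and $0<s<2/k$.

**Lemma 1** (Wang and Wang [12]). *Let $j\ge2$. Suppose that a probability density is monotone on $[a,b]$, vanishes elsewhere, and has its mean in $[a+(b-a)/j,\ b-(b-a)/j]$. Then there are $j$ random variables with this density whose sum is constant.*

If in addition the mean equals $1/j$, the density is therefore $j$-packable.

**Lemma 2.** *For $0<u<2/k$ there is $v(u)>0$ such that $\mathbf 1_{[a,u]}$ is $k$-packable for all $a\in[0,v(u)]$.*

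**Proof.** We first remove symmetric intervals in the usual way (cf. [4]). Let $j\ge k$ be the largest integer smaller than $2/u$, and put $u'=2/j-u$. Then $0<u'\le u/2$, and $\mathbf 1_{[u',u]}$ is $j$-packable by Lemma 1. Repeating this step, we reach $s\in(0,1/(12k)]$ for which $\mathbf 1_{[s,u]}$ is $k$-packable. Put $v(u)=s/2$.

Let $a\le s/2$, and define $j\ge12k$ by $1/(j+1)<(a+s)/2\le1/j$. Since $1/j-1/(j+1)\le s/12\le(s-a)/6$, both $1/j$ and $1/(j+1)$ lie in the middle third of $[a,s]$. Each of them is therefore the mean of a linear probability density on $[a,s]$. Both these densities are $k$-packable by Lemma 1. Their mixture with mean $(a+s)/2$ is the uniform density on $[a,s]$. $\square$

**Lemma 3.** *A non-increasing integrable function $g\ge0$ with $\int_0^1(1-kx)g\,dx>0$ is strictly $k$-packable.*

**Proof.** Write $g=\int\mathbf 1_{[0,u]}\,\nu(du)$. Let $\nu_+$ and $\nu_-$ be the restrictions of $\nu$ to $u<2/k$ and $u\ge2/k$. The quantity $e(u)=\int_0^u(1-kx)\,dx$ is positive exactly for $0<u<2/k$, and $\int e\,d\nu>0$. So there is $\theta\in[0,1)$ with $\int e\,d(\nu_-+\theta\nu_+)=0$.

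The part of $g$ corresponding to $\nu_-+\theta\nu_+$ is either zero or a multiple of a non-increasing density on $[0,1]$ with mean $1/k$. It is $k$-packable by Lemma 1.

Choose $s\in(0,2/k)$ so small that $\eta_0=(1-\theta)\,\nu_+\{u:v(u)\ge s\}$ is positive. If $\eta_0\mathbf 1_{[0,s]}$ is subtracted from the rest of $g$, there remains a mixture of functions $\mathbf 1_{[0,u]}$ and $\mathbf 1_{[s,u]}$ covered by Lemma 2. $\square$

## 4.

We now construct a reserve of small objects that can be packed exactly together with any sufficiently light remainder. The general plan is that of the absorbing method (see [13]).

**Lemma 4.** *For an integer $d\ge10$ and $D\ge d$ there is $\kappa=\kappa(d,D)>0$ with the following property. Let $N$ be large, let $L\le N^{d-1}$, and let $N$ objects have independent uniform weights in $[L]$. With probability at least $1-2DLe^{-\kappa N}$, every sequence of at most $\kappa N$ integers from $[dL,DL]$ can be realized as the total weights of disjoint sets of at most $2D$ objects. The sets may be chosen greedily, one at a time.*

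**Proof.** Fix an integer $b\in[dL,DL]$ and put $j=\lfloor2b/(L+1)\rfloor$. Then $d\le j\le2D$ and $j\le b\le jL$. Below, the $\kappa_i$ are positive constants depending only on $d$ and $D$.

A given set of $j$ objects has weight $b$ with probability at least $\kappa_1/L$. For $L<8j$ this follows from $j\le b\le jL$. For larger $L$, let the first $j-1$ weights lie within $L/(4j)$ of $b/j$. The value then required of the last weight belongs to $[L]$.

Let $X$ be the number of $j$-sets of weight $b$. Let $Y$ be the number of ordered pairs of such sets that intersect, equal pairs included. Given that one $j$-set has weight $b$, any other has weight $b$ with probability at most $1/L$. Hence
$$EX\ge\kappa_2N^j/L,\qquad EY\le(1+jN^{j-1}/L)\,EX\le(j+1)\frac{N^{j-1}}{L}\,EX.$$
By Turán's theorem, the largest number $Z$ of disjoint $j$-sets of weight $b$ is at least $X^2/Y$, where $0/0=0$. The Cauchy–Schwarz inequality gives $EZ\ge(EX)^2/EY\ge\kappa_3N$.

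Changing one weight changes $Z$ by at most 1. So, with the stated probability, $Z\ge\kappa_3N/2$ for all $b$ simultaneously. Each greedy step destroys at most $2D$ of the disjoint sets belonging to any $b$. It suffices to take $\kappa$ small enough. $\square$

Fix $k\ge2$, put $d=4k+2$, and suppose $B\le n^k$. For small constants $\eta,v>0$ let
$$L_i=\lceil v4^{-i}B\rceil,\qquad i=0,\dots,Q,$$
where $Q$ is the first index with $L_Q=1$ or $16^Q\ge n$.

Independently for each object, we put an object of weight $r\le L_i$ into the list $R_i$ with probability $\eta2^{-i}/(Bp_r)$. These alternatives are mutually exclusive. By (2) this is possible if $2\eta\le\sigma$ and $L_0\le\sigma B$. The union $R$ of the $R_i$ is the *reserve*.

Once it is known which objects belong to which lists, all weights remain independent, and those in $R_i$ are uniform on $[L_i]$. The part of $p$ that goes to the reserve has step density converging in $L^1$ to
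$$\rho=\eta\sum_{i\ge0}2^{-i}\,\mathbf 1_{[0,v4^{-i}]}.$$

**Lemma 5.** *Let $g$ be strictly $k$-packable and $B\le n^k$. There are $\eta,v,\gamma>0$, depending only on $g,k,\sigma$, such that $g-\rho$ is $k$-packable, $(d+4)L_0\le\sigma B$ for large $n$, and w.o.p. the reserve has the following property.*

*For every list $S''$ with weights at most $(1-\sigma)B$ and $\Sigma(S'')\le\gamma nB$, a polynomial procedure packs $R\cup S''$ into $\lceil\Sigma(R\cup S'')/B\rceil$ bins. The packing is perfect unless*
$$0<\Sigma(R\cup S'')\bmod B\le Bn^{-1/4}. \tag{5}$$

**Proof.** Take $\eta_0$ and $s$ from the definition of strict packability, and put
$$\eta=\frac{\min(\eta_0,\sigma)}2,\qquad v=\min\Big\{v(s),\ \frac{\sigma}{2d+8},\ \frac{\kappa(d,d+4)}{256}\Big\},\qquad\gamma=\frac{\eta v\,\kappa(d,1/v)}{10}.$$
By Lemma 2, the function
$$g-\rho=(g-\eta_0\mathbf 1_{[0,s]})+(\eta_0-2\eta)\mathbf 1_{[0,s]}+\eta\sum_i2^{-i}\mathbf 1_{[v4^{-i},s]}$$
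is $k$-packable. For large $n$ we have $L_0\le2vB$, so $(d+4)L_0\le\sigma B$.

Let $N_i=|R_i|$. Then $EN_i=n\eta2^{-i}L_i/B\ge\eta vn^{1/4}/8$. So w.o.p. each $N_i$ is within a factor 2 of its mean, and Lemma 4 applies to every $R_i$, with $D=1/v$ for $i=0$ and $D=d+4$ otherwise. Since $L_{i-1}\le4L_i$, we also have $N_{i-1}\le32N_i$.

*Stage 0.* Pack $S''$ by Next Fit with the reduced capacity $(1-\sigma)B$. This takes at most $4\gamma n+1\le\kappa(d,1/v)N_0$ bins. Their free spaces lie in $[\sigma B,B]\subset[dL_0,L_0/v]$. Fill them all exactly from $R_0$, and open an empty bin.

*Stage $i=1,\dots,Q$.* Add the unused objects of $R_{i-1}$ to the open bin one at a time. As soon as its free space is at most $(d+4)L_i$, fill it exactly from $R_i$ and open an empty bin.

Before each addition the free space exceeds $(d+4)L_i$, and the added weight is at most $4L_i$. So each space to be filled lies in $[dL_i,(d+4)L_i]$. Every bin closed in this stage, except the first, receives weight at least $B/2$ from $R_{i-1}$. The number of closed bins is therefore at most
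$$1+2N_{i-1}L_0/B\le1+128vN_i\le\kappa(d,d+4)N_i,$$
as Lemma 4 requires.

*Last stage.* One open bin and the unused objects of $R_Q$ remain. If $L_Q=1$, these objects have unit weight, and Next Fit completes a perfect packing. Otherwise $16^Q\ge n$ and $L_Q\le2v4^{-Q}B$, so their total weight is at most
$$N_QL_Q\le8\eta v^2\,n\,32^{-Q}B\le Bn^{-1/4}.$$
If they all fit into the open bin, the packing is perfect. If they do not, then (5) holds, and we put them into a new bin. The last two bins then contain more than $B$ together, so the number of bins is again as stated. $\square$

Suppose that $R\cup S''$ is obtained from $S$ by deleting objects outside the reserve, by a rule that ignores the weights in $R_0$. Condition on everything except one weight in $R_0$, which is uniform on $[L_0]$. This shows that (5) has probability $O(n^{-1/4})$.

## 5.

We turn to the objects outside the reserve. Extending a term of [8], we call any set of objects of total weight exactly $B$ a *bundle*. Fix an integer $J$ and a number $\omega>0$. Let $\Phi(S)$ be the maximum of $\sum_ey_e$, where $e$ runs over the bundles of at most $J$ objects, subject to
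$$y_e\ge0,\qquad\sum_{e\ni x}y_e\le1,\qquad\sum_{e\ni x,x'}y_e\le\omega \tag{6}$$
for all objects $x\ne x'$.

This linear program has polynomial size. Its value satisfies $\Phi(S)\le\Sigma(S)/B$ and is superadditive over disjoint lists. It changes by at most 1 when an object is added, removed or altered.

The next lemma is the fractional form of the Frankl–Rödl–Pippenger theorem (see Kahn [14]). We include the branching argument of Spencer [15] because we need the algorithm.

**Lemma 6.** *For all $J$ and $\varepsilon>0$ there is $\omega>0$ such that, for any list $S$ of at most $n$ objects lighter than $B$, a polynomial algorithm finds w.o.p. at least $\Phi(S)-\varepsilon n$ disjoint bundles.*

**Proof.** Solve (6) and regard the bundles as edges of a hypergraph. Pad each edge with new vertices of its own to size $J$. This preserves (6). Put $\deg x=\sum_{e\ni x}y_e$ and $\varphi(t)=(1+(J-1)t)^{-1/(J-1)}$, so that $\varphi'=-\varphi^J$. Choose $t_0$ with $\varphi(t_0)\le\varepsilon/4$.

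During $[0,t_0]$, let each edge $e$ ring at Poisson rate $y_e$, and let each vertex $x$ be killed at rate $(1-\deg x)\varphi(t)^{J-1}$. When an edge rings and all its vertices are present, we select it and remove its vertices.

A vertex is present at time $t$ exactly when it has not been killed and, at each earlier ring of an edge through it, some other vertex of that edge was absent. Unfold this rule backwards in time from the vertices of a fixed edge. Compare this with the ideal unfolding in which every query uses fresh independent clocks. The latter is a branching process of expected size at most $Je^{Jt_0}$.

The two unfoldings can be coupled until a newly examined ring belongs to an edge containing two vertices already met. By (6), the probability that this happens while at most $V$ vertices have been met is $O(V^2t_0\omega)$. Taking $V$ large and then $\omega$ small, we make the unfoldings agree with probability at least $1-\varepsilon/(4t_0)$.

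In the ideal unfolding the vertices of an edge are present independently, with probabilities satisfying
$$\varphi_x(t)=\exp\Big(-\int_0^t\Big[(1-\deg x)\varphi^{J-1}+\sum_{e\ni x}y_e\prod_{x'\in e\setminus x}\varphi_{x'}\Big]\Big).$$
The unique solution is $\varphi_x=\varphi$. So $e$ is selected with probability at least
$$y_e\Big(\int_0^{t_0}\varphi^J-\varepsilon/4\Big)\ge(1-\varepsilon/2)y_e.$$
At most $n$ edges are selected. Hence one run gives at least $\Phi(S)-\varepsilon n$ bundles with probability at least $\varepsilon/2$. We take the best of $n$ runs. $\square$

**Lemma 7.** *Let $g$ be $k$-packable and $\varepsilon>0$. There is $J$ such that for every $\omega>0$ there is $c>0$ with the following property. Let $S'$ be a Poisson list with intensities $nq_r$, where the step density of $q$ converges to $g$ in $L^1$. If $B\le cn^{k-1}$, then for large $n$*
$$E\Phi(S')\ge\Big(\int xg\,dx-\varepsilon\Big)n.$$

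**Proof.** As in [8], we compare $S'$ with an auxiliary list that has a convenient structure.

*The auxiliary list.* Let $K_h$ be the symmetric triangular density on $[-h,h]$. As $h\to0$ we have $g*K_h\to g$ in $L^1$. For fixed $h$, weak convergence of measures on $[0,1]$ implies $L^1$-convergence of their convolutions with $K_h$. So there are $h\le1$ and a finite combination
$$\mu=\sum_Pb_P(\delta_{x_1}+\dots+\delta_{x_j}),\qquad P=(x_1,\dots,x_j),\quad j\ge k,\quad\sum x_i=1,\quad b_P>0,$$
such that
$$\|\mu*K_h-g\|_1<\varepsilon/4,\qquad\sum_Pb_P>\int xg\,dx-\varepsilon/4.$$
Let $J$ be the largest $j$ that occurs.

Put $\ell=\lceil hB\rceil$, and let $K$ be the law of the difference of two independent uniform elements of $[\ell]$. For each $P$ choose integers $r_i=Bx_i+O(1)$ with sum $B$. Take $j$ independent Poisson lists with intensities $nb_PK(r-r_i)$, $i=1,\dots,j$, allowing weights outside $[B]$. Let $\tilde S$ be the union of all these lists.

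The step density of the intensities of $\tilde S$, divided by $n$, converges to $\mu*K_h$. We can therefore couple the lists so that $E|\tilde S\setminus S'|\le\varepsilon n/4$ for large $n$. Deleting the objects of $\tilde S\setminus S'$ lowers $E\Phi(\tilde S)$ by at most this amount. It remains to show that the $j$ lists belonging to $P$ have expected value of $\Phi$ arbitrarily close to $nb_P$ in ratio, once $c$ is small.

*A solution of (6).* Condition on the sizes of these lists, and keep $N$ objects of each, where $N$ is the least size. W.h.p. $N=(1+o(1))nb_P$. The *offsets* $z=r-r_i$ of the objects are independent with law $K$.

Let $\pi$ be the law of $(\xi_1-\xi_2,\ \xi_2-\xi_3,\dots,\xi_j-\xi_1)$, where the $\xi_i$ are independent and uniform on $[\ell]$. The coordinates have law $K$ and sum zero. For any proper subset $A$ of the coordinates, the marginal law satisfies $\pi_A\le\ell^{-|A|}$. In particular $\pi\le\ell^{1-j}$.

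Fix a small $\tau\in(0,1)$. Call an offset *good* if $K(z)\ge\tau/\ell$. An offset fails to be good with probability at most $2\tau$. For a tuple $e$ with one object from each list and offsets $z_1,\dots,z_j$, put
$$y_e=\frac{\pi(z_1,\dots,z_j)}{N^{j-1}K(z_1)\cdots K(z_j)}$$
if all the offsets are good, and $y_e=0$ otherwise. Only bundles receive positive values, and $y_e\le\tau^{-j}\ell/N^{j-1}$. Moreover,
$$1-2j\tau\le E\deg x\le1,\qquad(1-2j\tau)N\le E\sum_ey_e\le N.$$

Condition on the offsets of a tuple $e$ with $y_e>0$. Consider the tuples that agree with $e$ exactly in a given non-empty proper set $A$ of coordinates. Their expected total value is at most
$$N^{1-|A|}\,\pi_A(z_A)\Big/\prod_{i\in A}K(z_i).$$
This equals 1 for $|A|=1$, and is at most $\tau^{-j}/N$ for $|A|\ge2$.

Let $Y_e$ be the total value of the tuples sharing at least two objects with $e$, including $e$ itself. Its conditional mean is at most
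$$\zeta=\tau^{-j}\big(\ell/N^{j-1}+2^j/N\big).$$
For $x\in e$ the conditional mean of $\deg x$ is at most $1+\zeta$. Hence $E(\deg x)^2\le1+\zeta$ and $E(\deg x-1)^2\le\zeta+4j\tau$.

Now set $y_e=0$ whenever $Y_e>\omega$. The expected loss is at most $N\zeta/\omega$. Then reduce the values at each object with $\deg x>1$. The expected loss is at most $jN\sqrt{\zeta+4j\tau}$. The result satisfies (6) and has expected value at least
$$N\big(1-2j\tau-\zeta/\omega-j\sqrt{\zeta+4j\tau}\big).$$
Since $\ell\le cn^{k-1}$ and $j\ge k$, the bracket is arbitrarily close to 1 if we choose first $\tau$ and then $c$ small. $\square$

## 6.

The algorithm $\mathcal A$ has three steps. It sets aside the reserve $R$. It packs disjoint bundles of $S\setminus R$, found by Lemma 6, into separate bins. Finally it packs the remaining objects together with $R$ by Lemma 5. If $B>cn^{k-1}$, where $c$ is the constant in the next theorem, the list is first coarsened with step $\Delta=\lceil B/(cn^{k-1})\rceil$.

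**Theorem 1.** *Let the assumptions of Section 2 hold, and let $k\ge2$.*

*(a) Suppose $f$ is strictly $k$-packable. There is $c>0$ such that for $B\le cn^{k-1}$ the algorithm $\mathcal A$ uses $\lceil\Sigma(S)/B\rceil$ bins w.o.p., and its packing is perfect with probability $1-O(n^{-1/4})$. For $B>cn^{k-1}$ it uses at most $\lceil\Sigma(S)/B+O(n^{2-k})\rceil$ bins w.o.p., and its waste is $O(Bn^{2-k})$ with probability $1-O(n^{-1/4})$.*

*(b) Suppose $f$ is not $(k+1)$-packable. There are $C,c'>0$ such that for $B\ge Cn^{k-1}$ we have $W(S)\ge c'Bn^{2-k}$ w.o.p.*

*The constants depend only on $f$, $k$ and $\sigma$.*

**Proof.** (a) Apply Lemma 5 with $g=f$ and with $\sigma/2$ in place of $\sigma$. Put $\varepsilon=\gamma/4$. Lemma 7, applied to $f-\rho$, gives $J$. Lemma 6 then gives $\omega$, and Lemma 7 gives $c\le1$.

Let $B\le cn^{k-1}$. The list $S'=S\setminus R$ is the outcome of $n$ independent trials. Replacing $n$ by a Poisson number of trials with mean $n$ changes $E\Phi(S')$ by at most $\sqrt n$. By Lemma 7 and the bounded differences inequality, w.o.p.
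$$\Sigma(S')/B-\Phi(S')\le2\varepsilon n.$$
The objects left by Lemma 6 thus weigh at most $3\varepsilon nB<\gamma nB$. Lemma 5 and the observation following it give both assertions.

For larger $B$, apply this to the coarsened list. The true waste is at most $2n\Delta=O(Bn^{2-k})$. The ratio of the coarsened total weight to the coarsened capacity is at most
$$(\Sigma(S)+n\Delta)/(B-\Delta)=\Sigma(S)/B+O(n^{2-k}).$$

(b) Call a bin *$\theta$-poor* if it has at most $k$ objects or free space exceeding $\theta B$. We claim that there are $\theta>0$ and a weak neighborhood of $f$ such that, whenever $n^{-1}\sum\delta_{a_i/B}$ lies in this neighborhood, every packing has at least $\theta n$ bins that are $\theta$-poor.

Otherwise, there is a sequence of lists whose measures tend to $f$, with packings that have fewer than $\theta n$ such bins, where $\theta\to0$. For each $x>0$ these bins contain at most $\theta n/x$ objects of weight at least $xB$. Since $f\,dx$ has no atom at 0, they contain $o(n)$ objects altogether. Discard them, and scale up the weights in every other bin to make it full. This shows that $f$ is $(k+1)$-packable, a contradiction.

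The measure of our random list lies in the neighborhood w.o.p. By $L^1$-convergence there is $H\ge1$ such that the weights $r$ with $p_r>H/B$ have total probability at most $\theta/8$. Put
$$b=\big\lfloor\theta B/(8kHn^{k-1})\big\rfloor,$$
which is positive if $C$ is large.

Consider the sets of at most $k$ objects with total weight in $(B-b,B]$. The expected number of those that avoid the weights just mentioned is at most $kn^kbH/B\le\theta n/8$. So the largest disjoint family of all such sets has expected size at most $\theta n/4$, and w.o.p. size at most $\theta n/2$.

Hence in every packing at least $\theta n/2$ poor bins have free space at least $b$. This gives $W(S)\ge(\theta n/2-1)b$. $\square$

**Theorem 2.** *Let $p$ be non-increasing and satisfy the assumptions of Section 2.*

*(a) Suppose $1/\alpha$ is not an integer, and put $k=\lfloor1/\alpha\rfloor$. There are $c,C>0$ with the following property. For $B\le cn^{k-1}$, w.h.p. the algorithm $\mathcal A$ finds a perfect packing. For $B\ge Cn^{k-1}$, w.h.p. no perfect packing exists and $W(S)=\Theta(Bn^{2-k})$.*

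*(b) If $\alpha<1/3$, or if $B=o(n)$, then w.h.p. $F^*(S)=\lceil\Sigma(S)/B\rceil$ and $\mathcal A$ finds an optimal packing.*

**Proof.** (a) The density $f$ is strictly $k$-packable by Lemma 3, and it is not $(k+1)$-packable by (4). Apply Theorem 1.

(b) Use Lemma 3 and Theorem 1(a) with $k=3$ or $k=2$, respectively. The waste is $o(B)$ w.h.p., and (3) completes the proof. $\square$

The theorem also gives an analogue of the transition of [9] for linearly many parts.

**Corollary.** *Let $a_1,\dots,a_n$ be independent and uniform on $[M]$, where $M\to\infty$. Let $m/n\to\alpha\in(0,1/2)$, where $1/\alpha$ is not an integer, and put $k=\lfloor1/\alpha\rfloor$. Let $B^*$ be the least possible value of the largest sum in a partition into $m$ parts. There are $c,C>0$ such that w.h.p.*
$$B^*=\lceil\Sigma(S)/m\rceil\quad\text{if }M\le cn^{k-1},\qquad B^*-\Sigma(S)/m=\Theta(Mn^{1-k})\quad\text{if }M\ge Cn^{k-1}.$$

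**Proof.** W.h.p. $\Sigma(S)/m=(1+o(1))M/(2\alpha)$. For capacities $B$ in such a range, the limit density is uniform on $[0,2\alpha]$. The assertions of Theorem 1 that hold w.o.p. therefore hold simultaneously for any polynomial number of these capacities.

In the first case, take all of them, including $\lceil\Sigma(S)/m\rceil$.

In the second case, take a grid with spacing $\lceil\varepsilon Mn^{1-k}\rceil$. By Theorem 1(a), $m$ bins suffice at a grid point $B=\Sigma(S)/m+O(Mn^{1-k})$. At the first grid point $B\ge B^*$, Theorem 1(b) gives $mB-\Sigma(S)\ge W(S)\ge c'Bn^{2-k}$. This yields the lower bound when $\varepsilon$ is small and $C$ is large. $\square$

**Remark.** Some restriction on the largest weights is necessary in Theorem 2(a). Suppose all $p_r$ have order $1/B$ and $B/n\to\infty$. The two heaviest objects then leave spaces of order $B/n$. The number of objects that fit there is bounded in probability, and w.h.p. no set of them fills either space. So w.h.p. there is no perfect packing, whatever the value of $\alpha$.

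## 7.

It remains to find the optimum when $p$ is non-increasing, $\alpha\ge1/3$ and $B/n\to\beta\in(0,\infty]$. We assume this from now on. Counting objects shows that about $(3\alpha-1)n$ bins must hold only two objects. We shall prove that the cheapest choice of these pairs accounts for all the waste, up to $o(B)$.

Let $\Pi,\Pi'$ be Poisson counting processes of rate 1, and let $U$ be uniform on $[0,1]$, all independent. For $a,b\ge0$ define
$$T(a,b)=\inf\big\{t:\ \Pi'(b(t+1/\beta))>\Pi(a(t+U/\beta))\big\}.$$
For finite $\beta$, the variable $t$ runs over $0,1/\beta,2/\beta,\dots$. For $\beta=\infty$, it runs over $[0,\infty)$ and $1/\beta=0$. For real $t$ put
$$f_t(x)=f(x)\,Pr\{T(f(x),f(1-x))>t\},\qquad\psi(t)=\frac12\int_0^1(f-f_t)\,dx,$$
$$w=\int_0^\infty\big(3\alpha-1-\psi(t)\big)_+\,dt. \tag{7}$$
The variable $T(a,b)$ is non-decreasing in $a$ and non-increasing in $b$. Hence *every $f_t$ is non-increasing*. This will allow us to apply Lemma 3 after the pairs have been removed.

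Let $S^0$ consist of the first objects of our sequence, their number being Poisson with mean $n-n^{2/3}$. Then $S^0$ is a Poisson list, and w.h.p. it is obtained from $S$ by deleting $o(n)$ objects.

An object of weight $r$ is *small* if $r\le B/2$ and *large* otherwise. Its *position* is $\min(r,B-r)$. A small object fits with a large one exactly when its position does not exceed that of the large one. The free space of the pair, called its *gap*, is then the difference of the positions.

Divide the positions between $\sigma B/2$ and $B/2$ into intervals of length $\lceil Bn^{-9/10}\rceil$, the last possibly shorter. We call them *cells*. There are $O(n^{9/10})$ cells. Since $p_r\le1/r$, the number of objects of $S^0$ in a cell is Poisson with mean $O(n^{1/10})$.

In each cell, order the objects by position. At equal positions put small objects first, and break other ties at random. Regard small objects as opening brackets and large ones as closing brackets. Matching brackets form the *bracket pairs*.

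**Lemma 8.** *For every $z\ge0$, the bracket pairs of a cell maximize $\sum(z-\mathrm{gap})_+$ over all families of disjoint feasible pairs of a small and a large object of that cell.*

**Proof.** If any feasible pair exists, then some small object $x$ is immediately followed by a large object $y$. We claim that some optimal family contains $(x,y)$.

If at most one of $x,y$ is paired, we replace its pair, if any, by $(x,y)$, whose gap is no larger. If the family contains different pairs $(x,y')$ and $(x',y)$, we replace them by $(x,y)$ and $(x',y')$. The two gaps keep their sum and move further apart. By convexity the objective does not decrease.

Remove $x,y$ and use induction. $\square$

Call $t$ *admissible* if $\beta=\infty$ or $\beta t$ is not an integer. A *$t$-pair* is a bracket pair with gap at most $tB/n$.

**Lemma 9.** *Let $t$ be admissible, and let $nq_r$ be the expected number of objects of $S^0$ of weight $r$ that lie in no $t$-pair. Then the step density of $q$ converges to $f_t$ in $L^1$, and the number of $t$-pairs is $(\psi(t)+o(1))n$ w.h.p. Moreover,*
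$$\int_0^1(1-3x)f_t\,dx=\psi(t)-(3\alpha-1),\qquad\lim_{t\to\infty}\psi(t)=\int_{1/2}^1f\,dx>3\alpha-1. \tag{8}$$

**Proof.** Let $x\ne1/2$ be such that $f$ is continuous at $x$ and at $1-x$. Given an object of weight $\lceil Bx\rceil$, the other objects still form a Poisson list. By monotonicity, within distance $tB/n$ of its position, objects of its own kind have intensity $(f(x)+o(1))n/B$ per position. Objects of the opposite kind have intensity $(f(1-x)+o(1))n/B$.

Read the brackets from this object onwards: to the right if it is small, and to the left if it is large. It is paired as soon as the brackets of the opposite kind outnumber those of its own kind. At its own position it sees all objects of the opposite kind, and those of its own kind that follow it in a random order. So the probability that it lies in a $t$-pair tends to $Pr\{T(f(x),f(1-x))\le t\}$.

The cell boundaries affect only a set of $x$ of measure $o(1)$. Objects below the first cell are never paired, in agreement with $T(a,0)=\infty$. This proves the $L^1$-convergence. The cells are independent, so the number of $t$-pairs has variance $O(n^{9/10}n^{1/5})=o(n^2)$. Chebyshev's inequality gives the count.

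The two weights of a $t$-pair add up to $B-o(B)$. Hence $f-f_t$ is symmetric about $1/2$, which gives the first identity in (8).

If $0<a\le b$, then $T(a,b)$ is almost surely finite. So, as $t\to\infty$, the function $f_t$ tends to zero for $x>1/2$, and this gives the limit of $\psi$. The limit of $f_t$ is non-increasing, is supported in $[0,1/2]$, and equals $f$ on $[0,\sigma)$. After normalization its mean is at most $1/4$. Its integral against $1-3x$ is therefore positive, which is the inequality in (8). $\square$

By (8), the number $\lambda=\inf\{t\ge0:\psi(t)>3\alpha-1\}$ is finite, and
$$w=\int_0^\lambda(3\alpha-1-\psi(t))\,dt.$$

**Theorem 3.** *Let $p$ be non-increasing and satisfy the assumptions of Section 2. Let $\alpha\ge1/3$ and $B/n\to\beta\in(0,\infty]$, and define $w$ by (7).*

*(a) $W(S)/B\to w$ in probability, and w.h.p. $F^*(S)=\lceil\Sigma(S)/B+w\rceil$.*

*(b) For every $\delta>0$ there is a polynomial algorithm that finds an optimal packing with probability at least $1-\delta$ for large $n$.*

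*(c) If $\alpha>1/3$, the equation*
$$\beta^*\int_0^{1/2}E\min\big\{\Pi(f(x)/\beta^*),\ \Pi'(f(1-x)/\beta^*)\big\}\,dx=3\alpha-1 \tag{9}$$
*has a unique root $\beta^*\in(0,\infty)$. W.h.p. a perfect packing exists if $\beta<\beta^*$, and w.h.p. none exists if $\beta>\beta^*$.*

**Proof.** *Lower bound.* Consider any packing with waste $W\le(w+1)B$. By (2), only $O(1)$ of its bins hold a single object. W.h.p. it has $m\ge\Sigma(S)/B=(\alpha+o(1))n$ bins. Let $P$ be the number of its bins with exactly two objects, not counting the least loaded bin. Then $n\ge3m-P-O(1)$, so
$$P\ge(3\alpha-1-o(1))n.$$

Take one of these $P$ pairs with gap at most $\lambda B/n$. Either it consists of a small and a large object of one cell, or it contains an object outside $S^0$, or it contains an object whose position is within $\lambda B/n$ of a cell boundary (including $B/2$). W.h.p. only $o(n)$ objects are of the last two kinds. By Lemmas 8 and 9, the sum over the $P$ pairs satisfies
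$$\sum(\lambda B/n-\mathrm{gap})_+\le\frac Bn\int_0^\lambda\#\{t\text{-pairs}\}\,dt+o(B)=B\int_0^\lambda\psi(t)\,dt+o(B).$$
Consequently,
$$W\ge P\lambda B/n-\sum(\lambda B/n-\mathrm{gap})_+\ge(w-o(1))B.$$

*Upper bound: the pairs.* Fix $\varepsilon>0$ and admissible numbers $t_1<\lambda<t_2$ with $t_2-t_1\le\varepsilon$. Here $t_1$ may be negative, in which case $\psi(t_1)=0$. We have $\psi(t_1)\le3\alpha-1<\psi(t_2)$. Choose $\theta\in(0,1]$ so that
$$3\alpha-1<\bar\psi:=(1-\theta)\psi(t_1)+\theta\psi(t_2)\le3\alpha-1+\varepsilon.$$
Independently in each cell, select all $t_2$-pairs with probability $\theta$, and all $t_1$-pairs otherwise. Put each selected pair in its own bin.

For admissible $t<t_1$, w.h.p. the number of selected pairs with gap above $tB/n$ is $(\bar\psi-\psi(t)+o(1))n$. For $t_1\le t\le t_2$ this number is at most $n$. Integrating over $t\ge0$, we see that w.h.p. the total gap is at most
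$$(w+\varepsilon\lambda+\varepsilon+o(1))B. \tag{10}$$

*Upper bound: the other objects.* Their limit density is $g=(1-\theta)f_{t_1}+\theta f_{t_2}$. It is non-increasing, and $\int(1-3x)g\,dx>0$ by (8). By Lemma 3 it is strictly 3-packable.

If $B>n^{3/2}$, we coarsen these objects with step $\lceil Bn^{-3/2}\rceil$, which costs only $O(Bn^{-1/2})$ of waste. Let $B'\le n^{3/2}$ be the capacity now in use. Form the reserve of Lemma 5 for $g$ and $k=3$. Its objects have original weights below $\sigma B/2$, so they lie in no cell and do not affect the pairs.

Let $S'$ consist of the objects of $S^0$ that are neither in selected pairs nor in the reserve. Its limit density $g-\rho$ is 3-packable. However, $S'$ is not a Poisson list. To apply Lemma 7, we distribute its objects independently and uniformly among $M=\lceil n^{1/5}\rceil$ sublists.

Fix one sublist. Its part outside the cells is Poisson, and this part and the parts in the different cells are independent. Let $\xi$ be its part in one cell, and let $\xi'$ be a Poisson list with the same expected number of objects of each weight. Then
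$$E\big[|\xi|;\ |\xi|\ge2\big]\le E\,|\xi|(|\xi|-1)=O(n^{1/5}/M^2),$$
and the same holds for $\xi'$. Since the expected numbers agree,
$$\sum_r\big|Pr\{\xi=\{r\}\}-Pr\{\xi'=\{r\}\}\big|=O(n^{1/5}/M^2).$$
So $\xi$ and $\xi'$ can be coupled to differ in $O(n^{1/5}/M^2)$ objects on average. Summing over the cells, the sublist differs on average from a Poisson list in $O(n^{11/10}/M^2)=o(n/M)$ objects.

Since $B'=o((n/M)^2)$, Lemma 7 applies to this Poisson list, with $k=3$ and with $n/M$ in place of $n$. We use it with accuracy $\varepsilon\gamma/4$, and we take $\omega$ from Lemma 6 with accuracy $\gamma/4$. By superadditivity of $\Phi$,
$$E\big[\Sigma(S')/B'-\Phi(S')\big]\le(\varepsilon\gamma/4+o(1))n.$$
The variable in brackets is non-negative. By Markov's inequality it is at most $\gamma n/2$ with probability at least $1-\varepsilon/2-o(1)$.

In that event, w.h.p. the objects left by Lemma 6, together with the non-reserve objects of $S\setminus S^0$, weigh at most $\gamma nB'$. Lemma 5 packs them with the reserve. The packing is perfect outside the event (5), which has probability $O(n^{-1/4})$.

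Thus, for large $n$ and with probability at least $1-\varepsilon$, we obtain in polynomial time a packing whose waste is bounded by (10).

*Parts (a) and (b).* Since $\varepsilon$ is arbitrary, $W(S)/B\to w$ in probability. By (3), the number $\Sigma(S)/B+w$ lies within distance $z<1/2$ of an integer with probability $2z+o(1)$. Together with (1), this proves (a). It also shows that the packing just constructed is optimal with probability at least $1-\delta$ when $\varepsilon$ is small, which is (b).

*Part (c).* At position $r<B/2$, the number of bracket pairs with gap zero is the smaller of the numbers of objects of weights $r$ and $B-r$. So for finite $\beta$ the value $\psi(0)$ equals the left side of (9) with $\beta$ in place of $\beta^*$.

For $a,b>0$ the pair $(\Pi(as)/s,\ \Pi'(bs)/s)$ is a reverse martingale in $s$. By Jensen's inequality its expected minimum increases with $s$. The increase is strict, as one sees by conditioning on both counts being 1 at the later time. Its limits at $s=0$ and $s=\infty$ are 0 and $\min(a,b)$. Hence $\psi(0)$ decreases continuously and strictly from $\int_{1/2}^1f$ to 0 as $\beta$ grows. By (8), equation (9) has a unique root.

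If $\beta>\beta^*$, then $\psi(0)<3\alpha-1$. Since $\psi$ is right-continuous, $w>0$, and w.h.p. there is no perfect packing.

If $\beta<\beta^*$, then $\lambda=0$, and we may take $t_2<1/\beta$. For large $n$ all selected pairs then have gap zero, and no coarsening occurs. The packing constructed above is perfect with probability at least $1-\varepsilon$, for every $\varepsilon>0$. $\square$

**Remark.** Let $f$ be uniform on $[0,u]$ with $2/3<u<1$, and let $B/n\to\infty$. The first-passage law of the symmetric random walk in continuous time (see [16]) gives
$$Pr\{T(a,a)>t\}=e^{-2at}\big(I_0(2at)+I_1(2at)\big),$$
where $I_0,I_1$ are the modified Bessel functions. Formula (7) becomes
$$w=\frac{2u-1}{4}\int_0^ze^{-y}I_1(y)\,dy,\qquad\text{where}\quad e^{-z}\big(I_0(z)+I_1(z)\big)=\frac{(3u-1)(1-u)}{2u-1}.$$
For $u=0.9$ this gives $w\approx0.41$. By (3), the optimum then equals $\lceil\Sigma(S)/B\rceil+1$ with limiting probability $w$, and $\lceil\Sigma(S)/B\rceil$ with limiting probability $1-w$.

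## References

1. R. Hoberg and T. Rothvoss, *A logarithmic additive integrality gap for bin packing*, Proc. 28th ACM–SIAM Symposium on Discrete Algorithms, 2017.
2. OpenAI, *Additive hardness and unbounded configuration gaps in bin packing*, preprint, github.com/openai/math, 2026.
3. W.T. Rhee, *Optimal bin packing with items of random sizes*, Math. Oper. Res. **13** (1988).
4. E.G. Coffman, Jr. and G.S. Lueker, *Probabilistic Analysis of Packing and Partitioning Algorithms*, Wiley, 1991.
5. J.L. Bentley, D.S. Johnson, F.T. Leighton, C.C. McGeoch and L.A. McGeoch, *Some unexpected expected behavior results for bin packing*, Proc. 16th ACM Symposium on Theory of Computing, 1984.
6. E.G. Coffman, Jr., C. Courcoubetis, M.R. Garey, D.S. Johnson, P.W. Shor, R.R. Weber and M. Yannakakis, *Perfect packing theorems and the average-case behavior of optimal and online bin packing*, SIAM Review **44** (2002), 95–108.
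7. C. Courcoubetis and R.R. Weber, *Stability of on-line bin packing with random arrivals and long-run-average constraints*, Probab. Engrg. Inform. Sci. **4** (1990).
8. E.Kh. Gimadi and V.V. Zalyubovskii, *Bin packing: asymptotically exact approach*, Russian Mathematics (Iz. VUZ), 1997.
9. C. Borgs, J. Chayes and B. Pittel, *Phase transition and finite-size scaling for the integer partitioning problem*, Random Structures Algorithms **19** (2001).
10. B. Pittel, *Perfect partitions of a random set of integers*, arXiv:2210.00656, 2022.
11. C. McDiarmid, *On the method of bounded differences*, Surveys in Combinatorics, Cambridge Univ. Press, 1989.
12. B. Wang and R. Wang, *The complete mixability and convex minimization problems with monotone marginal densities*, J. Multivariate Anal. **102** (2011).
13. V. Rödl, A. Ruciński and E. Szemerédi, *A Dirac-type theorem for 3-uniform hypergraphs*, Combin. Probab. Comput. **15** (2006).
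14. J. Kahn, *A linear programming perspective on the Frankl–Rödl–Pippenger theorem*, Random Structures Algorithms **8** (1996).
15. J. Spencer, *Asymptotic packing via a branching process*, Random Structures Algorithms **7** (1995).
16. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
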